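\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bh}{\mathbf{h}}

\title{A short convergence proof for the relaxed alternating minimization\\ of a sum of pointwise minima of convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Van Dessel and Glineur introduced relaxed alternating minimization (\texttt{r-AM}) for sums of pointwise minima of convex functions (SMC). Their main theorem states that the surrogate values do not increase, that the smallest of the first $K$ \emph{gains} is $\mathcal{O}(1/K)$, and that every cluster point is \emph{critical} for a difference-of-convex (DC) decomposition $f_1-f_2$ of the objective.

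\smallskip
\noindent\textbf{Argument}. We give a simpler proof, built on one identity: $f_1$ is the surrogate plus a convex function, and $f_2$ is the gain plus \emph{the same} convex function. Any subgradient of this function at a cluster point certifies criticality. The proof uses no active sets, no subgradients of individual components, no case distinction and no auxiliary lemma.

\smallskip
\noindent\textbf{Scope}. All conclusions and constants are preserved. Two conventions used tacitly in the original proof are stated explicitly, and we show that the theorem is false without either one.
\end{abstract}

\section{Introduction}

We study local methods for the problem
\begin{equation}
F^*=\inf_{x\in\X}\ \Bigg\{F(x):=\bar h(x)+\frac1N\sum_{s=1}^N\ \min_{l\in[n_s]}h^{(s)}_l(x)\Bigg\},
\tag{SMC}\label{eq:smc}
\end{equation}
in the setting of \cite{VG25}. Here $[n]=\{1,\dots,n\}$ and $\X\subseteq\R^d$ is convex. The \emph{components} $h^{(s)}_l:\R^d\to\R$ are convex and continuous. The \emph{main function} $\bar h:\R^d\to\R\cup\{\infty\}$ is proper, convex and lower semicontinuous. The value $F^*$ is assumed finite.

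\paragraph*{Goals}
An \texttt{r-AM} method replaces each minimum in \eqref{eq:smc} by a weighted average of its components. It then alternates between minimizing this convex surrogate and partially improving the weights. Our goal is a direct proof of the convergence theorem for these methods \cite[Theorem~3.3]{VG25}.

\paragraph*{Structure}
That theorem refers to the (DC) decomposition $F=f_1-f_2$, where\footnote{This is \cite[Eq.~(12)]{VG25}. The sum over $s$ in $f_2$ is missing from that display but is used in \cite[Appendix~B]{VG25}.}
\begin{equation}
f_1:=\bar h+\frac1N\sum_{s=1}^N\sum_{l=1}^{n_s}h^{(s)}_l,
\qquad
f_2:=\frac1N\sum_{s=1}^N\Bigg(\sum_{l=1}^{n_s}h^{(s)}_l-\min_{l\in[n_s]}h^{(s)}_l\Bigg).
\label{eq:dc}
\end{equation}
The $s$-th term of $f_2$ equals $\max_{\tilde l}\sum_{l\neq\tilde l}h^{(s)}_l$, so $f_2$ is convex.

\paragraph*{Motivation}
The method never evaluates $f_1$ or $f_2$, yet its guarantee is stated in terms of their subgradients.
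\begin{center}
\emph{Can criticality be read off the surrogate, without taking it apart into components?}
\end{center}
Identity \eqref{eq:key} below shows that it can.

\subsection{Related work}

Barratt, Angeris and Boyd \cite{BAB20} proposed inexact weight updates for sums of clipped convex functions. Van Dessel and Glineur \cite{VG25} developed \texttt{r-AM} for the general problem \eqref{eq:smc}, and theirs is the only earlier proof of the theorem that we know. It has three parts. An exploration bound is proved by treating two cases \cite[Lemma~3.2, Appendix~C]{VG25}. A criticality criterion is proved by showing that optimal weights are supported on active components, splitting an optimality condition into one subgradient per component, and recombining these into subgradients of the maxima in $f_2$ \cite[Proposition~2.6, Appendix~B]{VG25}. A telescoping sum and an argument by contradiction then join the two. We retain their telescoping sum and their use of the continuity of the gain.

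General results on majorization-minimization are close, but do not cover \eqref{eq:smc}. The decrease enforced by \texttt{r-AM} is the progress condition of Naderi Parizi et al.\ \cite{GMM19}, whose stationarity theorem requires a smooth objective and strongly convex surrogates. Razaviyayn, Hong and Luo \cite[Theorem~1]{RHL13} allow nonsmooth objectives, but their surrogates must match the value and the directional derivatives of the objective at the current point. Our passage to the limit \eqref{eq:limit} is the standard one, found for instance in their proof. Finally, adding a common convex function to both terms of a difference is a classical device in (DC) programming \cite{PL97}. Our contribution is to notice that this device links the surrogate and the gain to $f_1$ and $f_2$.

\subsection{Contributions}

\begin{itemize}
\item First, we replace the criticality criterion and its subdifferential calculus by identity \eqref{eq:key} (Section~\ref{sec:rep}). The vector assembled for $f_2$ in \cite[Appendix~B]{VG25} turns out to be one particular subgradient of our function $\varphi_Q$. Since any subgradient works, there is nothing to assemble.
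\item Second, we prove the whole theorem in one short argument (Theorem~\ref{thm:main}), in which the exploration bound takes a single line. The argument includes a verification that the original proof omits (Remark~\ref{rem:gap}).
\item Finally, the same argument shows that every iterate is approximately critical, with error at most its gain (Remark~\ref{rem:approx}).
\end{itemize}

\subsection{Preliminaries}\label{sec:prelim}

We write $\partial$ for the convex subdifferential, $\mathcal N_\X$ for the normal cone of $\X$, and $\Delta^n$ for the standard simplex of $\R^n$. \emph{Weights} are elements $Q=(q^{(1)},\dots,q^{(N)})$ of the compact set $\Q:=\Delta^{n_1}\times\dots\times\Delta^{n_N}$. With $\bh^{(s)}:=(h^{(s)}_1,\dots,h^{(s)}_{n_s})$, the \emph{surrogate} is
\[
\bar F(x,Q):=\bar h(x)+\frac1N\sum_{s=1}^N\big\langle q^{(s)},\bh^{(s)}(x)\big\rangle .
\]
It is convex in $x$ and jointly lower semicontinuous.

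\begin{definition}[Critical point, {\cite[Definition~1.3]{VG25}}]\label{def:crit}
We call $\hat x\in\X$ \emph{critical} for \eqref{eq:smc} when $\hat v+g_1-g_2=\mathbf 0_d$ for some $\hat v\in\mathcal N_\X(\hat x)$, $g_1\in\partial f_1(\hat x)$ and $g_2\in\partial f_2(\hat x)$.
\end{definition}

\begin{assumption}[{\cite[Assumption~1]{VG25}}]\label{A1}
For each $Q\in\Q$, a black box returns a minimizer of $\bar F(\cdot,Q)$ over $\X$.
\end{assumption}

\noindent We also adopt two conventions that the proof in \cite{VG25} uses without stating them as hypotheses.
\begin{enumerate}
\item[(a)] Cluster points are taken in $\X$. This is automatic when $\X$ is closed.
\item[(b)] The convex subproblems satisfy the first-order optimality condition, as invoked in \cite[Appendix~B]{VG25}: if $x$ minimizes $\bar F(\cdot,Q)$ over $\X$, then $-v\in\partial\bar F(\cdot,Q)(x)$ for some $v\in\mathcal N_\X(x)$. This is automatic when the relative interiors of $\operatorname{dom}\bar h$ and $\X$ meet \cite[Theorem~27.4]{Roc70}, in particular when $\bar h$ is real-valued or $\X=\R^d$.
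\end{enumerate}
Neither can be dropped (Appendix~\ref{app}). The only other fact we use is that a convex function $\R^d\to\R$ has a subgradient at every point \cite[Theorem~23.4]{Roc70}.

\section{Equivalent representations of (SMC)}\label{sec:rep}

Besides $F=f_1-f_2$, every choice of weights represents $F$ as a surrogate minus an error.

\begin{definition}[Gain]
The \emph{gain} at $(x,Q)\in\R^d\times\Q$ is
\[
\G(x,Q):=\frac1N\sum_{s=1}^N\Big(\big\langle q^{(s)},\bh^{(s)}(x)\big\rangle-\min_{l\in[n_s]}h^{(s)}_l(x)\Big).
\]
\end{definition}

\noindent The gain is continuous and nonnegative, and $\bar F(x,Q)=F(x)+\G(x,Q)$. On $\operatorname{dom}\bar h$ it equals the quantity $\G^*_{(x,Q)}=\bar F(x,Q)-\min_{\tilde Q\in\Q}\bar F(x,\tilde Q)$ of \cite{VG25}.

Comparing these definitions with \eqref{eq:dc} gives, for every $Q\in\Q$,
\begin{equation}
\boxed{\ f_1=\bar F(\cdot,Q)+\varphi_Q,\qquad f_2=\G(\cdot,Q)+\varphi_Q,\qquad
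\varphi_Q:=\frac1N\sum_{s=1}^N\sum_{l=1}^{n_s}\big(1-q^{(s)}_l\big)\,h^{(s)}_l.\ }
\label{eq:key}
\end{equation}
The function $\varphi_Q$ is real-valued, and it is convex because no weight exceeds $1$.

\section{Relaxed Alternating Minimization (r-AM)}

We recall \cite[Algorithm~1]{VG25}, run with tolerance $\delta=0$ and no iteration limit.\footnote{Its stopping test then reads $\bar F(x_{k-1},Q_{k-1})<F(x_k)$. Since $F(x_k)\le\bar F(x_k,Q_k)$, Theorem~\ref{thm:main}(i) shows that the test is never met, so we leave it out.} The inputs are weights $Q_1\in\Q$ and parameters $C_k\in[0,1]$. Iteration $k\geq1$ performs two updates.

\subsection{$x$-updates and $Q$-updates}

The black box first returns $x_k\in\arg\min_{x\in\X}\bar F(x,Q_k)$. The weights are then updated separately for each $s\in[N]$. We drop the superscript $(s)$ and write $\bh=\bh^{(s)}(x_k)$. Let $q^*$ minimize $\langle\cdot,\bh\rangle$ over $\Delta^{n_s}$, let $\hat q\in\Delta^{n_s}$ be an arbitrary \emph{candidate}, and set
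\begin{equation}
q_{k+1}=q^*+\varepsilon\,(\hat q-q^*),
\qquad
\varepsilon=\min\bigg\{1,\ C_k\,\frac{\langle q_k-q^*,\bh\rangle}{\langle\hat q-q^*,\bh\rangle}\bigg\},
\label{eq:update}
\end{equation}
with $\varepsilon=1$ if the denominator vanishes. Both inner products are nonnegative, so $\varepsilon\in[0,1]$ and $Q_{k+1}\in\Q$.

\subsection{Convergence}

\begin{theorem}[\texttt{r-AM} convergence, {\cite[Theorem~3.3]{VG25}}]\label{thm:main}
In the setting of Section~\ref{sec:prelim}, let $\bar C:=\sup_kC_k<1$ and $\hat F:=\bar F(x_1,Q_1)<\infty$. For any choice of candidates:
\begin{itemize}
\item[(i)] the sequence $\{\bar F(x_k,Q_k)\}_{k\ge1}$ is non-increasing;
\item[(ii)] all cluster points of $\{x_k\}_{k\ge1}$ are critical for \eqref{eq:smc}, and for every $K\ge2$,
\begin{equation}
\min_{k\in[K-1]}\G(x_k,Q_k)\ \le\ \frac{\hat F-F^*}{\sum_{k=1}^{K-1}(1-C_k)}\ \le\ \frac{\hat F-F^*}{(1-\bar C)(K-1)}.
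\label{eq:rate}
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Descent.} Write $\bar F_k:=\bar F(x_k,Q_k)\ge F^*$ and $\G_k:=\G(x_k,Q_k)$. By \eqref{eq:update},
\[
\langle q_{k+1}-q^*,\bh\rangle=\varepsilon\,\langle\hat q-q^*,\bh\rangle\le C_k\,\langle q_k-q^*,\bh\rangle .
\]
Averaging over $s$ gives $\G(x_k,Q_{k+1})\le C_k\G_k$. Hence
\[
\bar F_{k+1}\le\bar F(x_k,Q_{k+1})\le F(x_k)+C_k\G_k=\bar F_k-(1-C_k)\,\G_k .
\]
This proves (i). Summing gives $\sum_{k\geq1}(1-C_k)\G_k\le\hat F-F^*$, which yields both \eqref{eq:rate} and $\G_k\to0$.

\smallskip
\emph{Limit.} Let $\hat x\in\X$ be a cluster point. As $\Q$ is compact, $(x_k,Q_k)\to(\hat x,\hat Q)$ along a subsequence, for some $\hat Q\in\Q$. By continuity, $\G(\hat x,\hat Q)=0$. Along the same subsequence,
\begin{equation}
\bar F(\hat x,\hat Q)\le\liminf\bar F(x_k,Q_k)\le\lim\bar F(y,Q_k)=\bar F(y,\hat Q)\qquad\forall y\in\X .
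\label{eq:limit}
\end{equation}
So $\hat x$ minimizes $\bar F(\cdot,\hat Q)$ over $\X$, and (b) gives $\hat v\in\mathcal N_\X(\hat x)$ with $-\hat v\in\partial\bar F(\cdot,\hat Q)(\hat x)$.

\smallskip
\emph{Criticality.} Take any $g\in\partial\varphi_{\hat Q}(\hat x)$. By \eqref{eq:key}, for every $y\in\R^d$,
\begin{align}
f_1(y)-f_1(\hat x)&\ \ge\ \bar F(y,\hat Q)-\bar F(\hat x,\hat Q)+\langle g,y-\hat x\rangle\ \ge\ \langle g-\hat v,\,y-\hat x\rangle,\label{eq:g1}\\
f_2(y)-f_2(\hat x)&\ \ge\ \G(y,\hat Q)-\G(\hat x,\hat Q)+\langle g,y-\hat x\rangle\ \ge\ \langle g,\,y-\hat x\rangle.\label{eq:g2}
\end{align}
Thus Definition~\ref{def:crit} holds with $g_1=g-\hat v$ and $g_2=g$.
\end{proof}

\begin{remark}[The limiting subproblem]\label{rem:gap}
The criterion \cite[Proposition~2.6]{VG25} concerns pairs $(x,Q)$ in which $x$ minimizes $\bar F(\cdot,Q)$ over $\X$. The original proof applies it to a cluster pair after checking only that the gain vanishes. This check is not sufficient, since every point has zero gain for suitable weights. Line \eqref{eq:limit} supplies the missing verification.
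\end{remark}

\begin{remark}[Without (b)]\label{rem:nob}
Convention (b) serves only to produce the normal vector that Definition~\ref{def:crit} asks for. Statement (i) and the bound \eqref{eq:rate} do not use it. Moreover, \eqref{eq:limit} alone gives \eqref{eq:g1} with $\hat v=\mathbf 0_d$ for all $y\in\X$. So even without (b), we have $g\in\partial(f_1+\iota_\X)(\hat x)\cap\partial f_2(\hat x)$, where $\iota_\X$ is $0$ on $\X$ and $\infty$ elsewhere. This is (DC) criticality with the constraint absorbed into $f_1$.
\end{remark}

\begin{remark}[Approximate criticality]\label{rem:approx}
Apply the last step of the proof at $(x_k,Q_k)$ instead of $(\hat x,\hat Q)$. The only change is a term $-\G_k$ at the end of \eqref{eq:g2}. We obtain $v+g_1-g_2=\mathbf 0_d$ with $v\in\mathcal N_\X(x_k)$, $g_1\in\partial f_1(x_k)$ and
\[
f_2(y)\ge f_2(x_k)+\langle g_2,y-x_k\rangle-\G_k\qquad\forall y\in\R^d .
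\]
Thus \eqref{eq:rate} bounds the error in the criticality condition itself, even when the iterates have no cluster point.
\end{remark}

\section{Conclusion}

The convergence of \texttt{r-AM} rests on two facts. The weight update multiplies the gain at the current iterate by at most $C_k$, which gives monotonicity and the rate. The surrogate and the gain differ from $f_1$ and $f_2$ by one common convex function, which gives criticality. Rule \eqref{eq:update} enters only through the inequality $\G(x_k,Q_{k+1})\le C_k\,\G(x_k,Q_k)$. The proof therefore covers any update with this property, including updates that share one exploration budget among the $N$ terms.

\begin{thebibliography}{9}

\bibitem{BAB20}
S.~Barratt, G.~Angeris, and S.~Boyd.
Minimizing a sum of clipped convex functions.
\emph{Optimization Letters}, 14:2443--2459, 2020.

\bibitem{GMM19}
S.~Naderi Parizi, K.~He, R.~Aghajani, S.~Sclaroff, and P.~Felzenszwalb.
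Generalized majorization-minimization.
In \emph{Proceedings of the 36th International Conference on Machine Learning}, PMLR 97, 2019. arXiv:1506.07613.

\bibitem{PL97}
T.~Pham Dinh and H.~A. Le Thi.
Convex analysis approach to d.c.\ programming: theory, algorithms and applications.
\emph{Acta Mathematica Vietnamica}, 22(1):289--355, 1997.

\bibitem{RHL13}
M.~Razaviyayn, M.~Hong, and Z.-Q. Luo.
A unified convergence analysis of block successive minimization methods for nonsmooth optimization.
\emph{SIAM Journal on Optimization}, 23(2):1126--1153, 2013. arXiv:1209.2385.

\bibitem{Roc70}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem{VG25}
G.~Van Dessel and F.~Glineur.
Global and local approaches for the minimization of a sum of pointwise minima of convex functions.
arXiv:2501.19372, 2025.

\end{thebibliography}

\appendix

\section{Necessity of the two conventions}\label{app}

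Both examples have $d=N=1$ and $F^*=0$, and both satisfy Assumption~\ref{A1}. They are not used in the proof of Theorem~\ref{thm:main}.

\begin{example}[Convention (a)]
Let $\X=(0,1]$, $\bar h\equiv0$, $h^{(1)}_1\equiv0$ and $h^{(1)}_2\equiv1$. Every point of $\X$ solves every subproblem. For weights $(1-t,t)$, let the black box return $t$ if $t>0$, and $1$ otherwise. Start from the weights $(0,1)$, and use $\hat q=(0,1)$ and $C_k=1/2$ throughout. Then \eqref{eq:update} halves $t$ at each iteration, so $x_k=2^{1-k}\to0$. The limit lies outside $\X$ and is therefore not critical.
\end{example}

\begin{example}[Convention (b)]
Let $\X=[-1,0]$, $n_1=1$ and $h^{(1)}_1\equiv0$. Let $\bar h(x)=-\sqrt x$ for $x\ge0$, and $\bar h(x)=\infty$ otherwise. Since $\X\cap\operatorname{dom}\bar h=\{0\}$, we have $x_k=0$ for every $k$. However, $\partial f_1(0)=\partial\bar h(0)=\emptyset$, so $0$ is not critical in the sense of Definition~\ref{def:crit}. It is still critical in the sense of Remark~\ref{rem:nob}.
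\end{example}

\end{document}
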